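# BlockStrap: Competing with the Best Blocking Forest through Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocking makes entity matching affordable by comparing only records that share a block. Guarantees for learned blockers usually assume a margin or a generative model. We determine what it costs, on worst-case data, to compete with the best blocking scheme in hindsight. The benchmark is any union of $L$ hash trees whose blocks hold at most $S$ of the $N$ records. Our algorithm, BlockStrap, starts without labels and finds all but $\varepsilon N$ of the benchmark's matches with $\tilde O(NL(S+L))$ comparisons, including those spent on learning. We prove a matching lower bound. We also show that feedback from the matcher is essential: against a single tree with blocks of constant size, a fixed number $r$ of rounds costs $\tilde\Theta(N^{1+1/r})$ comparisons. Finally, a variant runs in total time $SN^{1+o(1)}$ when the numbers of trees and of base hashes are polylogarithmic and the depth is at most $(\log N)^{2-c}$, for any fixed $c>0$.

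## 1 INTRODUCTION

Entity matching asks which records of two databases describe the same object. Running a matcher on all pairs takes quadratic time, so the records are first grouped into small blocks and the matcher is run inside each block [Fellegi and Sunter, 1969, Christen, 2012]. Good blocks are hard to design by hand, and much work has gone into learning them.

BlockBoost [Ramos et al., 2024] is one of the few learned blockers with a performance analysis. It boosts hash bits on $n$ training pairs and bounds recall and reduction ratio through a margin condition. Its main bound contains a term of order $n^{-1/2}$, so for a training set of fixed size the number of comparisons it certifies is still quadratic. It also does not relate the result to what another choice of blocks would have achieved.

This leaves a basic question. *If some blocking scheme built from the available hashes has high recall at near-linear cost, can an algorithm that does not know the scheme do almost as well?*

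The difficulty is circular. A hierarchical scheme may use a different hash in each of roughly $N$ parts of the data, so learning it can require roughly $N$ labeled matches. Without good blocks, each labeled match costs roughly $N$ comparisons.

We break the circle one scale at a time. A tree whose blocks have size $s$ is described by about $N/s$ choices, so about $N/s$ matches suffice to learn it. Once blocks of size $2s$ are known, a match costs only about $s$ comparisons. The product does not depend on $s$, and so each halving of the block size has near-linear cost. Making the computation fast takes a further idea. We enumerate only the few steps at which a tree path leaves the largest class, and replace all its other steps with a low-degree polynomial found by linear programming.

**Main Contributions.** We introduce BlockStrap and prove the following, with no distributional or margin assumption.

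- **Competitive recall.** BlockStrap comes within $\varepsilon N$ matches of the best forest of $L$ trees with block size $S$, using $\tilde O(NL(S+L))$ comparisons (Theorem 4.3).
- **Optimality.** Every algorithm needs $\Omega(\min\{N^2,NL(S+L)\})$ comparisons (Theorem 5.1). Running a known forest costs $O(NLS)$. Up to logarithms, learning is therefore free when $L\le S$ and costs a factor $L/S$ otherwise, until the quadratic limit is reached.
- **Necessity of feedback.** For a single tree, $r$ rounds cost $\tilde\Theta(N^{1+1/r})$ comparisons. A blocker trained once on $n_0$ matches needs $\Omega(N^2/n_0)$ (Theorems 4.3 and 5.2).
- **Speed.** For logarithmic depth and polylogarithmically many trees and hashes, the same recall is attained in total time $SN\exp((\log N)^{2/3+o(1)})$. The time remains $SN^{1+o(1)}$ up to depth $(\log N)^{2-c}$ (Theorem 4.4).

## 2 RELATED WORK

Learning a union of conjunctive blocking keys goes back to [Bilenko et al., 2006] and [Michelson and Knoblock, 2006], who run covering algorithms on a labeled sample. Our benchmark is due to [Das Sarma et al., 2011]. They introduce blocking trees, ask for maximum recall under a bound on block size, prove this NP-hard, and give a greedy heuristic. We compete with the optimum of their problem, and with unions of such trees, by allowing ourselves more blocks. [Dalvi et al., 2013] optimize blocking for a matching formula that is known in advance, whereas our matcher is a black box.

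The closest method is progressive blocking [Galhotra et al., 2020], which already feeds partial matching results back into the construction of blocks. It runs in near-linear time, and its recall is analyzed in a generative model. [Shao and Wang, 2018] learn blocking schemes actively and evaluate them experimentally. We know of no earlier method with near-linear cost and a worst-case recall guarantee against the best forest.

Without attributes, learning a hidden matching takes quadratically many comparisons [Mande et al., 2025]. [Mazumdar and Saha, 2017] give nearly tight bounds when independent similarity scores are available. Their bounds are quadratic in the number of entities, which here is of order $N$.

In learning to hash, [Andoni and Beaglehole, 2022] ask for instance-optimal hash trees for a known metric and adversarial queries. We study the batch problem with an unknown relation, and do not settle theirs. The LSH variant in the supplement of [Ramos et al., 2024] outputs a union of concatenated hashes, which is a forest in our sense. Their Hamming-threshold variant need not be a small forest.

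Several of our tools are classical. The covering step combines greedy covering with Occam's razor [Blumer et al., 1987, Haussler, 1988]. Using a coarse solution to sample for a finer one appears in [Ailon et al., 2014] and [Cohen et al., 2015]. Counting only the light steps of a tree path follows [Ehrenfeucht and Haussler, 1989]. Relaxing a conjunction to a polynomial in a linear program follows [Kalai et al., 2008] and [Kanade and Thaler, 2014].

## 3 BLOCKSTRAP

Let $\mathcal A$ and $\mathcal B$ be disjoint databases, $\mathcal X=\mathcal A\cup\mathcal B$ and $N=|\mathcal X|\ge4$. The matches form an unknown set $\mathcal M\subseteq\mathcal A\times\mathcal B$ in which each record appears at most once. A *comparison* asks the matcher whether a given pair is in $\mathcal M$.

We are given a family $\mathcal K$ of $m\ge2$ hashes on $\mathcal X$ with arbitrary finite ranges, such as attribute values or decision stumps. The *classes* of a hash on a set $P$ are the nonempty parts into which its values split $P$. We write $\log$ for the base-two logarithm.

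BlockStrap maintains a list $\mathcal C$ of possibly overlapping sets of records, called *cells*. Its *volume* is $\sum_{C\in\mathcal C}|C|$. A collection of sets *covers* a pair if one of the sets contains both records. The method has two steps.

**Covering step.** We compare a random sample of the pairs inside the current cells, and select smaller cells that cover the matches found.

**Refinement step.** We lower the allowed cell size and list the candidates for the next covering step.

### 3.1 Covering Step

A *rule* $R$ at scale $s$ is a collection of disjoint sets of at most $s$ records each, together with a weight $w(R)$ that is at least their total size. Algorithm 1 selects from a family $\mathcal R$ of rules. It only has to compete with a subfamily $\mathcal R^*$ of *target rules*.

> **Algorithm 1** Covering step
>
> **Input:** cells $\mathcal C$; rules $\mathcal R^*\subseteq\mathcal R$, all of weight at least $w_0$; budget $V\ge w_0$; tolerance $\eta\in(0,1]$; an integer $\ell\ge\ln(|\mathcal R|+1)+3\ln N$.
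>
> 1. Set $p=\min\{1,\ 8V\ell/(\eta w_0N)\}$ and $\tau=2pN/V$.
> 2. In each cell, compare each pair independently with probability $p$.
> 3. Let $Z$ consist of the matches that were drawn from the first cell containing them. If $|Z|>2pN$, return the empty list.
> 4. Repeatedly select some $R\in\mathcal R$ that covers at least $\tau w(R)$ members of $Z$, and delete those members from $Z$. Stop at any point where every $R\in\mathcal R^*$ covers fewer than $2\tau w(R)$ members of $Z$.
>
> **Output:** the nonempty sets of the selected rules.

### 3.2 Refinement Step

> **Algorithm 2** BlockStrap
>
> **Input:** ratio $Q>1$; number of refinements $D$; budgets $V_1,\dots,V_D$; tolerance $\eta$.
>
> 1. Set $\mathcal C_0=(\mathcal X)$ and $s_t=N/Q^t$ for $t\ge0$.
> 2. For $t=1,\dots,D$, run Algorithm 1 on $\mathcal C_{t-1}$ with budget $V_t$ and rules at scale $s_t$. Let $\mathcal C_t$ consist of its output and of those cells of $\mathcal C_{t-1}$ that have at most $s_t$ records.
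> 3. Compare all pairs inside the cells of $\mathcal C_D$.

We use two families of rules. Both depend on a depth parameter $h\ge1$.

**Global rules.** Take a class $P$, with $|P|>s$, of a concatenation of at most $h-1$ hashes on $\mathcal X$. Take also a hash $k$. The rule $(P,k)$ consists of the classes of $k$ on $P$ that have at most $s$ records, and its weight is $|P|$. All global rules are targets.

**Filtered rules.** Here $Q=2^q$ for an integer $q\ge1$, and we set
$$u=(2h+2)^q .$$
The *mode* of a hash on a set is its most frequent value there, with ties broken in a fixed way. Let $C$ be a current cell with $s<|C|\le Qs$. A *chain* in $C$ is a sequence
$$C=P_0\supset P_1\supset\dots\supset P_j=P,\qquad |P|>s,$$
in which each $P_i$, $i\ge1$, is a class of some hash on $P_{i-1}$ for a value other than the mode. Each step at least halves the size, so $j\le q-1$.

The *features* of the chain are the at most $mq$ bits
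$$\mathbf 1\big[k'(x)\text{ equals the mode of }k'\text{ on }P_i\big],\qquad k'\in\mathcal K,\ 0\le i\le j .$$
A *filter* is a set $F=\{x\in P:f(x)>\theta\}$, where $\theta\in\mathbb R$ and $f$ is a polynomial of degree at most $d$ in the features. The degree $d=O(\sqrt{h\log u})$ is fixed in Section A.

A chain, a hash $k$ and a filter $F$ define a rule. Take the classes of $k$ on $P$ that have at most $s$ records, and intersect each with $F$. The weight is $|F|+|C|/u$. The rule is a target if $F$ is the subset of $P$ on which some conjunction of at most $h$ features holds.

The chain and the hash make the new cells small. The filter keeps their volume small.

## 4 THEORETICAL GUARANTEES

The results below hold for every choice of $\mathcal X$, $\mathcal K$ and $\mathcal M$. Probabilities refer only to the algorithm's own randomness. Proofs are in the Supplementary Material.

### 4.1 Performance Metrics

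A match is *found* if it is compared. Recall is the fraction of $\mathcal M$ that is found. The cost $W$ is the total number of comparisons, so the reduction ratio is at least $1-W/(|\mathcal A||\mathcal B|)$. A *round* is a batch of comparisons chosen before any of its answers is seen.

**Definition 4.1** (Blocking forest). A *blocking tree* has root $\mathcal X$. Each internal node $v\subseteq\mathcal X$ carries a hash $k_v\in\mathcal K$, and its children are the classes of $k_v$ on $v$. Leaves with at most $S$ records are *blocks*, and larger leaves are discarded. An *$(L,S,h)$-forest* $\mathcal F$ is a set of at most $L$ such trees, each of depth at most $h$. We write $\mathcal M(\mathcal F)$ for the set of matches covered by its blocks.

A union of $L$ conjunctive keys of length at most $h$ is a special case. The forest may depend on $\mathcal M$, its trees may be unbalanced, and the matches outside $\mathcal M(\mathcal F)$ are unrestricted.

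Assume $2\le S<N$ and $0<\varepsilon\le1$. An algorithm given $L,S,h,\varepsilon$ is *$\varepsilon$-competitive* if, for every $(L,S,h)$-forest $\mathcal F$, with probability at least $1-1/N$ it finds all but $\varepsilon N$ members of $\mathcal M(\mathcal F)$. When a constant fraction of the records is matched, its recall is then within $O(\varepsilon)$ of the best forest's recall, or higher.

The notation $\tilde O$ hides a fixed polynomial in $h$, $\log m$, $\log N$ and $1/\varepsilon$.

### 4.2 Performance Guarantees

We first show that a covering step keeps almost all matches that can be covered cheaply.

**Lemma 4.2** (Performance of the covering step). *The output of Algorithm 1 always has volume at most $V$. Let $G\subseteq\mathcal M$ be covered by $\mathcal C$, and also by target rules of total weight at most $\eta V/8$. With probability at least $1-2N^{-3}$, the output covers all but $\eta N$ members of $G$.*

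Applying the lemma at every scale gives our first main result.

**Theorem 4.3** (Number of comparisons). *For every integer $1\le r\le\lceil\log N\rceil$, BlockStrap with global rules is $\varepsilon$-competitive in $r$ rounds, with*
$$\mathbb E[W]=\tilde O\big(NL(S+L)(N/S)^{1/r}\big).$$
*In particular, $r=\lceil\log N\rceil$ gives $\mathbb E[W]=\tilde O(NL(S+L))$.*

The dependence on $m$ is logarithmic. The theorem thus applies to decision stumps with all thresholds, and to any binary family of small VC dimension. Its proof uses only $|\mathcal M|\le N$, so $\mathcal M$ may also be the set of pairs accepted by an imperfect matcher.

### 4.3 Algorithmic Complexity and Speed

Listing the global rules involves about $m^h$ tuples of hashes. This is superpolynomial in $N$ already for $m=h=\log N$. Filtered rules avoid the enumeration. We charge unit time for a comparison, a hash evaluation and a draw of a geometric random variable.

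**Theorem 4.4** (Almost-linear time). *Let $h\ge\log N$ and $\Lambda=\ln(Lmh\log N/\varepsilon)$. BlockStrap with filtered rules is $\varepsilon$-competitive and has expected total running time*
$$SN\exp\Big(O\big(\Lambda^{4/3}(h\log N)^{1/3}\big)\Big).$$

The assumption on $h$ is harmless, since increasing $h$ only enlarges the benchmark. For any fixed $c\in(0,1]$, the bound is $SN^{1+o(1)}$ whenever $h\le(\log N)^{2-c}$ and $L,m,1/\varepsilon\le\exp((\log N)^{c/5})$.

## 5 LOWER BOUNDS

All our lower bounds use the same records and hashes. Let $\mathcal A$ and $\mathcal B$ be copies of $\{0,1\}^b$, and put $n=2^b=N/2$. For $i\in[b]$ and $c\in\{0,1\}$, let
$$k_{i,c}(x)=\begin{cases}x_i,&x\in\mathcal A,\\ x_i\oplus c,&x\in\mathcal B.\end{cases}$$
Thus $m=2b$, and we take $h=b$. For constant $\varepsilon$, the factors hidden in Theorem 4.3 are then polylogarithmic in $N$. The bounds allow randomization and unlimited computation.

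**Theorem 5.1** (The price of learning). *Let $L,S\ge2$ be powers of two. There is a distribution over sets $\mathcal M$ of $N/4$ matches, each entirely covered by an $(L,S,b)$-forest, on which every algorithm with expected recall at least $1/2$ has*
$$\mathbb E[W]=\Omega\big(\min\{N^2,\ NL(S+L)\}\big).$$

For constant $S$ and $L=N^\rho$ with $0\le\rho\le1$, a known forest costs $O(N^{1+\rho})$ comparisons. By Theorems 4.3 and 5.1, an unknown one costs $N^{\min\{2,\,1+2\rho\}+o(1)}$.

**Theorem 5.2** (Feedback is necessary). *For each of the following statements there is a distribution over perfect matchings, each entirely covered by a $(1,2,b)$-forest, on which it holds for all algorithms with expected recall at least $1/2$.*

*(a) If $r$ divides $b$, an algorithm with $r$ rounds has $\mathbb E[W]\ge2^{-r}n^{1+1/r}$.*

*(b) Let $1\le n_0\le n/8$. Suppose an algorithm is told, at no cost, the partners of $n_0$ adaptively chosen records of $\mathcal A$, and then makes one round of comparisons. Then $\mathbb E[W]\ge n^2/(32n_0)$.*

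Part (a) matches Theorem 4.3 for every fixed $r$. Labeling one batch of pairs and then blocking is the case $r=2$, which costs $\tilde\Theta(N^{3/2})$. Part (b) shows that a blocker trained once must already know a near-linear number of matches to reach near-linear cost.

## 6 CONCLUSION

A good blocking forest can be matched without a training set, a margin or a model of the data. Up to polylogarithmic factors, for trees of polylogarithmic depth, the cost is $\min\{N^2,NL(S+L)\}$ comparisons. Reaching it requires blocking and matching to alternate.

Theorems 4.3 and 4.4 use different families of rules. We do not know whether the optimal number of comparisons can be attained in almost-linear time, or whether such time is possible at every polylogarithmic depth. Our results are asymptotic. The lower-order factors are large, and we have not evaluated the method empirically.

# Supplementary Material

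## A PROOFS FOR SECTION 4

*Proof of Lemma 4.2.* Step 4 starts with $|Z|\le2pN$, and selecting $R$ deletes at least $\tau w(R)$ members. The selected rules therefore have total weight at most $2pN/\tau=V$. This bounds the volume, and shows that at most $V/w_0$ rules are selected.

When step 4 stops, the number of members of $G$ left in $Z$ is at most
$$2\tau\cdot\eta V/8=\eta pN/2. \tag{1}$$
Each match covered by $\mathcal C$ enters $Z$ independently with probability $p$. If $p=1$, step 3 does not abort, since $|\mathcal M|\le N$, and (1) proves the claim.

Suppose $p<1$. Then $pN\ge8\ell\ge24\ln N$. By the Chernoff bound, step 3 aborts with probability at most $e^{-pN/3}\le N^{-3}$.

Fix a collection of at most $V/w_0$ rules that leaves more than $\eta N$ members of $G$ uncovered. The probability that at most $\eta pN/2$ of those members enter $Z$ is at most $e^{-\eta pN/8}=e^{-V\ell/w_0}$. There are at most $(|\mathcal R|+1)^{V/w_0}$ collections. By the choice of $\ell$ and since $V\ge w_0$, the probability that any such collection satisfies (1) is at most $N^{-3}$. This holds however the selections are made. □

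*Proof of Theorem 4.3.* Set
$$Q=(N/S)^{1/r},\qquad D=r-1,\qquad \eta=\varepsilon/r,\qquad V_t=V=8LhN/\eta .$$
For $1\le t\le D$ we have $S<s_t<N$. At scale $s_t$ there are at most $(N/2)\sum_{j=1}^hm^j\le Nm^h$ global rules. We may therefore take $w_0=s_t$ and $\ell=O(h\log m+\log N)$.

**Recall.** Fix a forest $\mathcal F$. An internal node at depth $j\le h-1$ is a class of the concatenation of the $j$ hashes above it. Hence $(v,k_v)$ is a global rule for each internal node $v$ with $|v|>s_t$. Nodes of one tree at one depth are disjoint, so these rules have total weight at most $LhN=\eta V/8$.

They also cover $\mathcal M(\mathcal F)$. Each such match follows a path from a root, which has more than $s_t$ records, to a block, which has fewer. The last node on this path with more than $s_t$ records gives a rule that covers the match.

Let $G_0=\mathcal M(\mathcal F)$, and let $G_t$ be the part of $G_{t-1}$ covered by $\mathcal C_t$. Conditionally on the earlier rounds, Lemma 4.2 gives $|G_{t-1}\setminus G_t|\le\eta N$ except with probability $2N^{-3}$. The last round finds all of $G_D$. So at most $\varepsilon N$ matches are lost, except with probability $2rN^{-3}\le1/N$.

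**Cost.** Every list $\mathcal C_t$ has volume at most $rV$, and its cells have size at most $s_t$. The expected cost of round $t\le D$ is at most
$$p\sum_{C\in\mathcal C_{t-1}}|C|^2\le\frac{8V\ell}{\eta s_tN}\cdot rVs_{t-1}=\frac{512\,r^4h^2\ell}{\varepsilon^3}\,NL^2Q .$$
Since $s_D=SQ$, the last round costs at most $rVs_D=8r^2h\varepsilon^{-1}NLSQ$. Summing over the rounds proves the theorem. □

Theorem 4.4 needs two more lemmas. The first shows that the targets among the filtered rules can imitate any tree inside any cell. The cell need not be a node of the tree.

**Lemma A.1.** *Let $T$ be a blocking tree of depth at most $h$, and let $C\subseteq\mathcal X$ satisfy $s<|C|\le2^qs$. There are target rules in $C$ at scale $s$, of total weight at most $(h+1)|C|$, that cover all but $uS$ of the matches lying in both $C$ and a block of $T$.*

*Proof.* We assign chains to some nodes, called *live*, starting with the one-term chain $(C)$ at the root. Let $v$ be a live internal node whose chain ends in $P_v$. Let $v'$ be a child that meets $C$, and let $c$ be the value of $k_v$ on $v'$.

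- If $c$ is the mode of $k_v$ on $P_v$, then $v'$ inherits the chain of $v$. Call this step a *skip*.
- Otherwise let $P'=\{x\in P_v:k_v(x)=c\}$. If $|P'|>s$, then $v'$ receives the chain extended by $P'$. If $|P'|\le s$, neither $v'$ nor any of its descendants is live.

The condition $k_v(x)=c$ at a skip is a feature of the current chain and of all its extensions. By induction, for each live $v$, the set $v\cap C$ is exactly the subset of $P_v$ on which the features of the skips above $v$ all hold.

Thus, for a live internal node $v$, its chain, the hash $k_v$ and the filter $v\cap C$ define a target rule. This rule covers every match in $C$ that lies in a non-live child of $v$.

We now count the live nodes. Fix a depth, and fix the set of positions on the path at which the chain is extended. Two distinct live nodes with these data have paths that separate at some node. At most one of the two steps there is a skip, and the two steps have the same type, so both are extensions. Their sets $P_v$ are therefore disjoint. Each has more than $s$ records, so there are fewer than $2^q$ such nodes.

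There are $h+1$ depths, and at most $(h+1)^{q-1}$ sets of at most $q-1$ positions. Hence there are at most $2^q(h+1)^q=u$ live nodes.

The filters $v\cap C$ at one depth are disjoint, so the total weight is at most $h|C|+u\cdot|C|/u$. A match in $C$ and in a block of $T$ is covered unless that block is live. There are at most $u$ live blocks, and each contains at most $S$ matches. □

The second lemma implements step 4 of Algorithm 1. It uses two published results.

**Approximating a conjunction** [Buhrman et al., 1999]. For $0<\delta\le1/4$, some polynomial of degree $O(\sqrt{h\log(1/\delta)})$ is within $\delta$ of the conjunction of $h$ bits at every point of $\{0,1\}^h$.

Take $\delta=1/u$, divide this polynomial by its value at the all-ones point, and square it. The result equals $1$ where the conjunction holds. Elsewhere it lies in $[0,1/u]$, because $(\delta/(1-\delta))^2\le\delta$. We let $d=O(\sqrt{h\log u})$ be its degree. Shorter conjunctions are obtained by setting some variables to $1$.

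**Optimization from separation** [Grötschel et al., 1988, Chapter 6]. A linear function can be maximized exactly over a rational polyhedron given by a separation oracle. The running time and the number of oracle calls are polynomial in the dimension, in the encoding length of the objective, and in a bound on the encoding length of each defining inequality.

Let $\Delta=(mq+1)^d$, which bounds the dimension of the space of polynomials used in filters.

**Lemma A.2.** *Fix a cell $C$, a chain ending in $P$, a hash $k$ and the current set $Z$. Suppose $\tau$ is rational with encoding length $(\Delta\log N)^{O(1)}$. In time $|C|(\Delta\log N)^{O(1)}$ we can do one of the following:*

*(i) find a rule $R$ with this chain and hash that covers at least $\tau w(R)$ members of $Z$;*

*(ii) certify that every target rule $R^*$ with this chain and hash covers fewer than $2\tau w(R^*)$ members of $Z$.*

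*Proof.* Let $Z'$ consist of the members of $Z$ that lie in a class of $k$ on $P$ with at most $s$ records. The rule with filter $F$ covers exactly those members of $Z'$ that have both records in $F$. Write $z(F)$ for their number. Maximize
$$\Phi(f)=\sum_{(x,y)\in Z'}\min\{f(x),f(y)\}-\tau\sum_{x\in P}f(x)$$
over polynomials $f$ of degree at most $d$ in the features, subject to $0\le f\le1$ on $P$.

This is a linear program in at most $\Delta+1$ variables. Indeed, $\Phi$ is the minimum of the linear functions obtained by choosing one record from each member of $Z'$. Each inequality has encoding length $(\Delta\log N)^{O(1)}$. Since $|Z'|\le|P|$, one pass over $P$ and $Z'$ gives a separation oracle within the time allowed. We thus obtain an optimal $f$.

For $\theta$ uniform in $[0,1]$ and $F_\theta=\{x\in P:f(x)>\theta\}$,
$$\mathbb E_\theta\big[z(F_\theta)-\tau|F_\theta|\big]=\Phi(f).$$
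Sorting the values of $f$ therefore yields a filter $F$ with $z(F)-\tau|F|\ge\Phi(f)$. If $z(F)\ge\tau(|F|+|C|/u)$, we are in case (i).

Otherwise $\Phi(f)<\tau|C|/u$. Let $R^*$ be a target rule with filter $F^*$. The polynomial $f^*$ approximating its conjunction is feasible, so
$$z(F^*)-\tau|F^*|-\tau|P|/u\ \le\ \Phi(f^*)\ \le\ \Phi(f)\ <\ \tau|C|/u .$$
Hence $z(F^*)<\tau(|F^*|+2|C|/u)\le2\tau w(R^*)$, which is case (ii). □

*Proof of Theorem 4.4.* Let
$$q=\Big\lfloor\big(\log^2N/(h\Lambda)\big)^{1/3}\Big\rfloor .$$
If $q=0$, then $\Lambda^{4/3}(h\log N)^{1/3}>\Lambda\log N$, and comparing all pairs meets the bound. So assume $q\ge1$, and set
$$Q=2^q,\quad \eta=\frac1{\lceil2\log N/\varepsilon\rceil},\quad \lambda=\frac{16L(h+1)}\eta,\quad V_t=\lambda^tN,\quad \Gamma=\lambda^{(\log N)/q}.$$

Let $D$ be the largest $t\ge0$ with $s_t\ge uS\Gamma$, or $0$ if there is none. Then
$$D\le(\log N)/q,\qquad \lambda^D\le\Gamma,\qquad s_D\le QuS\Gamma .$$
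In round $t$ we take $w_0=s_t/u$. Since $\lambda\ge2$, induction shows that $\mathcal C_t$ has volume at most $2V_t$.

To run step 4 of Algorithm 1, go through all cells with more than $s_t$ records, all their chains and all hashes. For each triple, apply Lemma A.2 and select the resulting rule, repeating until case (ii) occurs. The set $Z$ only shrinks, so all the certificates are still valid at the end.

**Recall.** Fix $\mathcal F$, and define $G_t$ as in the proof of Theorem 4.3. In round $t$, cells with at most $s_t$ records are kept. Apply Lemma A.1 to every other cell of $\mathcal C_{t-1}$ and every tree. The resulting target rules have total weight at most
$$L(h+1)\cdot2V_{t-1}=\eta V_t/8 .$$
There are at most $2V_{t-1}/s_t$ such cells. The number of members of $G_{t-1}$ covered neither by a kept cell nor by these rules is therefore at most
$$\frac{2V_{t-1}}{s_t}\,LuS\le\frac{2L\lambda^{t-1}N}{\Gamma}\le\frac{2LN}\lambda\le\eta N .$$
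By Lemma 4.2, at most $\eta N$ more are lost, except with conditional probability $2N^{-3}$. The total loss is at most $2\eta ND\le\varepsilon N$, except with probability $2DN^{-3}\le1/N$.

**Number of rules.** A chain with $j$ steps is determined by its $j$ hashes and its last set. That set is a class of their concatenation on $C$ with more than $s_t$ records, so there are fewer than $Q$ choices for it. A cell thus has at most
$$Q\sum_{j=0}^{q-1}m^{j+1}\le J:=2(2m)^q$$
pairs consisting of a chain and a hash.

The filters of a chain are positivity sets of a linear space of dimension at most $\Delta$. By Sauer's lemma there are at most $(N+1)^\Delta$ of them. So we may take $\ell=O(\Delta\log N+\log(J\Gamma))$.

If $D\ge1$, then $u$, $\Gamma$ and $Q^D$ are at most $N$. It follows that $\tau$ is rational with encoding length $(\Delta\log N)^{O(1)}$, as Lemma A.2 requires.

**Running time.** In round $t$, the expected number of sampled pairs is at most
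$$p\cdot2V_{t-1}s_{t-1}\le\frac{16V_tV_{t-1}\ell uQ}{\eta N}\le N\Gamma^2uQ\ell .$$
Geometric skips generate them in time proportional to their number plus the volume. To identify the first cell containing a match, merge the lists of cells of its two records. Each record has at most one match, so these merges take total time linear in the volume.

Calls to Lemma A.2 that end in case (ii) take total time $2V_{t-1}J(\Delta\log N)^{O(1)}$. At most $V_t/w_0$ calls end in case (i), each on a cell of size at most $s_{t-1}$. They take total time $V_tuQ(\Delta\log N)^{O(1)}$. The last round makes at most $2V_Ds_D\le2SN\Gamma^2uQ$ comparisons.

The expected time is therefore $SN(\Gamma uJ\Delta\log N)^{O(1)}$. Since $q\le\log N\le h$,
$$\ln\Gamma=O\Big(\frac{\Lambda\log N}q\Big),\qquad \ln(uJ\log N)=O(q\Lambda)=O\big(\sqrt{hq}\,\Lambda\big),\qquad \ln\Delta=O\big(\sqrt{hq}\,\Lambda^{3/2}\big).$$
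By the choice of $q$, each of these is $O(\Lambda^{4/3}(h\log N)^{1/3})$. □

## B PROOFS FOR SECTION 5

A tree *reads* a field of bits *with shift* $c$ if it applies $k_{i,c_i}$ for each bit $i$ of the field. Records $x\in\mathcal A$ and $y\in\mathcal B$ then stay together exactly when $x\oplus y=c$ on that field.

**Lemma B.1.** *Let $\mathcal M=\{e_1,e_2,\dots\}$ be random, with $e_i\in E_i$ for fixed disjoint sets $E_i\subseteq\mathcal A\times\mathcal B$. Suppose that, given the other matches, each $e_i$ is uniform on a set of at least $\kappa$ pairs. Then every algorithm finds at most $2\,\mathbb E[W]/\kappa$ matches in expectation.*

*Proof.* Condition on the algorithm's randomness and on all matches but $e_i$. This leaves $\kappa'\ge\kappa$ candidates for $e_i$. Suppose that the algorithm compares $j$ distinct candidates when all of them are answered negatively. It then finds $e_i$ with probability $j/\kappa'$. Its expected number of comparisons in $E_i$ is at least
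$$\frac{(1+\dots+j)+(\kappa'-j)j}{\kappa'}\ge\frac j2 .$$
Remove the conditioning and sum over $i$. □

*Proof of Theorem 5.1.* We give two distributions, each with $n/2=N/4$ matches. By Lemma B.1, expected recall $1/2$ forces $\mathbb E[W]\ge\kappa N/16$.

**The term $NLS$.** Let $g=\min\{n,LS/2\}$. The first $\log(n/g)$ bits split the data into groups with $g$ records on each side. In each group, fix $g/2$ records of $\mathcal A$ and match them into the same group of $\mathcal B$ by an independent, uniformly random injection. For a matched record $x\in\mathcal A$, take $E_x=\{x\}\times\mathcal B$. Lemma B.1 applies with $\kappa=g/2$.

Let $j=\max\{0,\log(2g/S)\}$, so that $2^j\le L$. For each $c\in\{0,1\}^j$, take the tree that reads the group bits with shift zero and the next $j$ bits with shift $c$. Its leaves have $2g/2^j\le S$ records. Every match is covered by one of these trees.

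**The term $NL^2$.** Let $L_0\le L$ be the largest power of two with $2L_0^2\le n$. Then $L_0^2\ge\min\{L^2,n/8\}$. Write each record as $(z,\alpha,i)$, where the second field takes $L_0$ values and the third takes $2L_0$ values.

For each $(z,\alpha)$, draw independent uniform injections $\varphi_{z,\alpha}$ and $\psi_{z,\alpha}$ from the values of the second field to those of the third. For each triple $(z,\alpha,\beta)$, match
$$\big(z,\alpha,\varphi_{z,\alpha}(\beta)\big)\in\mathcal A\quad\text{with}\quad\big(z,\beta,\psi_{z,\beta}(\alpha)\big)\in\mathcal B .$$
By injectivity, no record is matched twice. Let $E_{z,\alpha,\beta}$ consist of all pairs $((z,\alpha,\cdot),(z,\beta,\cdot))$. Given the other matches, the match in this set is uniform on $(L_0+1)^2$ pairs. So Lemma B.1 applies with $\kappa=L_0^2$.

For each of the $L_0$ shifts $c$, take a tree that reads $z$ with shift zero and the second field with shift $c$. A node reached in this way consists of the records $(z,\alpha,\cdot)$ of $\mathcal A$ and $(z,\alpha\oplus c,\cdot)$ of $\mathcal B$. It contains exactly one match. At that node, read the third field with the shift that keeps this match together. These trees cover $\mathcal M$ with blocks of two records.

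The distribution with the larger $\kappa$ proves the theorem. □

*Proof of Theorem 5.2.* Let $Q=n^{1/r}$, and view each record as a word $x=(x_1,\dots,x_r)$ over $\Sigma=\{0,1\}^{b/r}$. For each word $w$ of length less than $r$, draw an independent uniform shift $c_w\in\Sigma$. Match $x\in\mathcal A$ with the record $y\in\mathcal B$ given by
$$y_t=x_t\oplus c_{(x_1,\dots,x_{t-1})},\qquad t=1,\dots,r .$$
This is a perfect matching. It is covered, with blocks of two records, by the tree that reads each letter with the shift belonging to the prefix read so far. Below, every word is considered to extend itself.

**(a)** Fix the algorithm's randomness, and let $W_t$ be the cost of round $t$. Call a word $w$ of length $t$ *touched* if rounds $1,\dots,t$ find a match whose $\mathcal A$-record extends $w$. Let $\sigma_t$ be the expected fraction of words of length $t$ that are touched. Then $\sigma_0=0$, and $\sigma_r$ is the expected recall. We claim that
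$$\sigma_t\le2\sigma_{t-1}+\mathbb E[W_t]/Q^{r+1}. \tag{2}$$

Fix $w$ of length $t-1$. A *$w$-pair* is a pair whose $\mathcal A$-record extends $w$. Condition on all shifts indexed by words that do not extend $w$. These determine the answers to all pairs other than $w$-pairs. Let $z$ be the conditional probability that $w$ is touched.

Consider the auxiliary run in which every $w$-pair is answered negatively. It is determined by the conditioning. Let $Y$ be the number of $w$-pairs that it compares in round $t$. If $w$ is not touched, the real and auxiliary runs choose the same pairs in round $t$. The real run therefore compares at least $(1-z)Y$ $w$-pairs in that round, in conditional expectation.

Each of the $Y$ pairs is a match with conditional probability at most $Q^{-(r-t+1)}$, since $r-t+1$ free shifts must take prescribed values. Put $a=YQ^{-(r-t+2)}$. The conditional expected fraction of the $Q$ one-letter extensions of $w$ that are touched is at most
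$$\min\{1,z+a\}\le z+(1-z)(z+a)\le2z+(1-z)a .$$
Taking expectations and averaging over the $Q^{t-1}$ words $w$ gives (2).

Iterating (2) yields $\sigma_r\le2^{r-1}\mathbb E[W]/Q^{r+1}$. This inequality survives averaging over the algorithm's randomness. Since $Q^{r+1}=n^{1+1/r}$, part (a) follows.

**(b)** Use the same distribution with $r=b$, so that letters are bits. Choose $t$ with $4n_0\le2^t<8n_0$. Call a prefix of length $t$ *exposed* if one of the $n_0$ chosen records extends it. At most $n/4$ records of $\mathcal A$ have an exposed prefix.

The revealed partners do not depend on the shifts indexed by extensions of unexposed prefixes. Given everything the algorithm has seen, those shifts are therefore still independent and uniform. So a pair whose $\mathcal A$-record has an unexposed prefix is a match with conditional probability at most $2^{t-b}<8n_0/n$.

The expected number of matches found or revealed is thus at most $n/4+8n_0\mathbb E[W]/n$. For this to reach $n/2$, we need $\mathbb E[W]\ge n^2/(32n_0)$. □
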